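# Shaped Attention in Long Contexts: A Sharp Condition for the Neural Covariance SDE

Claude

*Autonomous unpublished manuscript*

## Abstract

Noci et al. showed that the token covariance of a shaped attention network converges locally to a stochastic differential equation (SDE) when depth and width grow proportionally. Their theorem fixes the number of tokens $m$. We determine exactly when it remains true if $m$, the key dimension and the input vary with the width $n$. For bounded inputs, the network and the SDE can be coupled so that all $m^2$ covariance entries stay uniformly close, up to exit from any bounded set, if and only if the Gaussian width $w$ of the tokens satisfies $w^2=o(n)$. Consequently, the SDE is valid for every bounded input if and only if $\log m=o(n)$. We also show that when $1\ll w^2\ll n$, the covariance stays bounded for a number of layers of exact order $n/w^2$.

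## 1 Introduction

Limits in which depth is proportional to width retain the randomness that a deep network accumulates at initialization [2, 3]. Noci et al. [1] obtained such a limit for attention. They centered the Softmax at the identity, rescaled its temperature, and derived an SDE for the covariance of a fixed number of tokens.

In applications, the context is often longer than the network is wide. The covariance matrix is then singular, and one layer changes its nonzero spectrum by constant factors. The fixed-dimensional convergence theorem used in [1] gives no information here. We show that the same SDE nevertheless describes every covariance entry, for all subexponential context lengths.

This paper makes three contributions.

1. We give a necessary and sufficient condition on the input for the local convergence of [1, Theorem 4.2] to hold uniformly over entries (Theorem 4.2). The rank and the key dimension are unrestricted.
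2. We deduce the sharp worst-case context length, $\log m=o(n)$ (Corollary 4.3).
3. We find the depth at which the covariance of a long context leaves a bounded set (Theorem 4.4). For well-separated tokens it is of order $n/\log m$.

Section 2 gives the model and earlier work. Section 3 treats the network without attention. Section 4 states the main results, and Section 5 discusses their scope. All proofs are in the appendices.

## 2 Background

**Setup.** The shaped attention network of [1] acts on $X_\ell\in\mathbb R^{m\times n}$ by

$$
X_{\ell+1}=\lambda X_\ell+\frac{\gamma}{\sqrt n}A_\ell X_\ell W^V_\ell,\qquad
A_\ell=I+\operatorname{Softmax}\Big(\frac{X_\ell W^Q_\ell W_\ell^{K\top}X_\ell^\top}{n\,\tau_0\sqrt{nn_k}}\Big)-\frac{\mathbf 1\mathbf 1^\top}{m}. \tag{1}
$$

The weights $W^V_\ell\in\mathbb R^{n\times n}$ and $W^Q_\ell,W^K_\ell\in\mathbb R^{n\times n_k}$ have independent standard Gaussian entries. We fix $\gamma\in(0,1]$, $\lambda=\sqrt{1-\gamma^2}$ and $\tau_0>0$.

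Put $U_\ell=X_\ell^\top/\sqrt n$ and $V_\ell=U_\ell^\top U_\ell$. The integers $m,n_k\ge1$ and the deterministic input may depend on $n$ in any way, subject to

$$\|V_0\|_\infty\le r_0$$

for a fixed $r_0>0$. Here $\|\cdot\|_\infty$ is the largest absolute entry. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$.

We call a matrix $U$ with columns $u^1,\dots,u^m$ a *family*. Writing $\operatorname{avg}$ for the average over tokens, set

$$
|U|=\max_\alpha|u^\alpha|,\quad v^\beta=u^\beta-\operatorname{avg}_\nu u^\nu,\quad
\Gamma(U)=\operatorname{avg}_\beta v^\beta v^{\beta\top},\quad \mu(U)=\operatorname{avg}_\beta|v^\beta|^2v^\beta .
$$

**The Covariance SDE.** Let $c_0=\gamma^2/(2\tau_0^2)$, $c_1=\gamma\sqrt{1-\gamma^2/2}$ and $c_2=\gamma^2/\tau_0$. The SDE of [1] is

$$d\mathcal V_t=b(\mathcal V_t)\,dt+\Sigma(\mathcal V_t)^{1/2}dB_t,\qquad \mathcal V_0=V_0. \tag{2}$$

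For $V=U^\top U$, its drift is

$$b^{\alpha\beta}(V)=c_0\big[2\operatorname{tr}(\Gamma^2)V^{\alpha\beta}+V^{\alpha\alpha}\langle u^\beta,\mu\rangle+V^{\beta\beta}\langle u^\alpha,\mu\rangle\big].$$

The matrix $\Sigma(V)$ is the covariance of the entries of

$$U^\top\big[c_1(B'+B'^\top)+c_2(\Gamma B+B^\top\Gamma)\big]U,$$

where $B,B'$ are independent standard Gaussian matrices. To match [1], substitute $S_1^{\alpha\nu,\beta\kappa}=V^{\alpha\beta}\langle v^\nu,v^\kappa\rangle$ and $S_2^{\alpha\nu}=V^{\alpha\alpha}(|v^\nu|^2-\operatorname{tr}\Gamma)$ in their formulas. By Lemma A.1, equation (2) has a positive semidefinite solution, unique in law up to explosion, even when $V_0$ is singular.

**Gaussian Width.** For a standard Gaussian vector $g$ and a scale $\omega\ge1$, define

$$w_p(U)=\big\|\max_\alpha|\langle g,u^\alpha\rangle|\big\|_{L^p},\qquad w=w_2,\qquad \|U\|_\omega=|U|+w(U)/\omega .$$

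These norms depend only on $U^\top U$, and

$$|U|^2\le w(U)^2\le |U|^2\min\{\operatorname{rank}U,\ C\log 2m\}. \tag{3}$$

Gaussian width has governed the distortion of a set by one Gaussian matrix since the work of Gordon [8]. Giryes, Sapiro and Bronstein [9] used it to study random networks.

**Other Limits with Many Tokens.** Li, de Dios Pont, Nica and Roy [4] study the spectrum of the linear covariance SDE as $m\to\infty$, after the depth-and-width limit has been taken. Diffusion limits for normalized Transformers with small residual steps appear in [5, 6, 7], including mean-field limits and pathwise bounds in fixed embedding dimension. The ratio of log context length to dimension also occurs in [6, Theorem 2], where it controls the concentration of their limiting diffusion for simplex inputs. We know of no earlier convergence theorem for (1) in which $m$ grows with $n$.

**Conventions.** Every scale $\omega$ satisfies $\omega^2=o(n)$. Constants in $\lesssim$ may depend on $\gamma,\tau_0$ and on fixed bounds such as $r,A,K$. The notation $Y=O_P(a)$ means that for each $\eta>0$ there is such a constant $C_\eta$ with $\mathbb P(Y>C_\eta a)\le\eta$ for large $n$. No constant depends on $m$, $n_k$ or $\omega$.

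## 3 Warm-Up: Linear Residual Networks

Write $W_\ell=W_\ell^{V\top}/\sqrt n$, $M_\ell=\lambda I+\gamma W_\ell$ and $\Phi_\ell=M_{\ell-1}\cdots M_0$. If $A_\ell=I$, then $U_\ell=\Phi_\ell U_0$. This network conserves mean squared Gaussian width while reducing the effective rank to about $n/\ell$.

**Proposition 3.1.** *Let $Z$ be a deterministic family and $1\le L\le Kn/\omega^2$.*

*(a) The process $w(\Phi_\ell Z)^2$ is a martingale, and $\max_{\ell\le L}\|\Phi_\ell Z\|_\omega=O_P(\|Z\|_\omega)$.*

*(b) If $\|Z\|_\omega\le A$ and $L\le\varepsilon n/\omega^2$ for a fixed $\varepsilon\le1$, then*
$$\max_{\ell\le L}\|Z^\top\Phi_\ell^\top\Phi_\ell Z-Z^\top Z\|_\infty=O_P(\varepsilon^{1/4}).$$

*(c) Let $\Pi$ project onto the top $D$ left singular directions of $\Phi_L$, and put $a=DL/n$. Then*
$$\mathbb E\,w((I-\Pi)\Phi_LZ)^2\le\frac{6\,w(Z)^2}{\gamma^2a},\qquad \|(I-\Pi)\Phi_LZ\|_\omega=O_P(a^{-1/2}\|Z\|_\omega).$$

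*The constants do not depend on $\varepsilon$ or $a$.*

A diffusion approximation becomes available once the rank is $o(n)$. To pass through the first layers, where the rank may be $n$, we compare networks of different widths. For Gram matrices $V,V'$, define the metric

$$d_\omega(V,V')=\inf\{\|U-U'\|_\omega:\ U^\top U=V,\ U'^\top U'=V'\},$$

where $U,U'$ lie in a common Euclidean space of any dimension.

**Proposition 3.2.** *Fix $\varepsilon>0$, let $\ell_0=\lceil\varepsilon n/\omega^2\rceil$, and let $N=N(n)$ be a multiple of $n$. Start linear networks of widths $n$ and $N$ from the same $V_0$, with $\|U_0\|_\omega\le A$. Their Gram matrices after $2\ell_0$ and $2\ell_0N/n$ layers, respectively, can be coupled so that their $d_\omega$-distance tends to zero in probability.*

The proof uses the fact that the two transition kernels commute. Either can therefore be placed second, where it acts on an input of low effective rank.

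## 4 The Covariance SDE for Long Contexts

### 4.1 Attention as a Perturbation

Set $G_\ell=W^K_\ell W_\ell^{Q\top}/\sqrt{n_k}$. With the layer index suppressed, (1) sends $u^\alpha$ to $Mu^\alpha+\gamma W\Psi^\alpha$, where

$$
\Psi^\alpha=\operatorname{avg}_\beta(p_{\alpha\beta}-1)v^\beta,\qquad
p_{\alpha\beta}=\frac{e^{x_{\alpha\beta}}}{\operatorname{avg}_\nu e^{x_{\alpha\nu}}},\qquad
x_{\alpha\beta}=\frac{\langle v^\beta,Gu^\alpha\rangle}{\tau_0\sqrt n}.
$$

The second-order Softmax expansion of [1] takes the form

$$\Psi=\frac{\Gamma(U)GU}{\tau_0\sqrt n}+Q(U)+\mathcal R(U), \tag{4}$$

with remainder $\mathcal R$ and

$$Q(U)^\alpha=\mathcal T_U[u^\alpha,u^\alpha],\qquad \mathcal T_U[z,z']=\frac{\operatorname{avg}_\beta\, v^\beta\langle v^\beta,Gz\rangle\langle v^\beta,Gz'\rangle}{2\tau_0^2n}.$$

The first term of (4) has size $n^{-1/2}$, so it must be summed over layers with cancellation. Martingales in the norm $w$ have no general dimension-free bound of that kind. Lemma C.2 obtains one for this particular noise from rotation invariance.

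### 4.2 Main Result: A Necessary and Sufficient Condition

The dimension of (2) now changes with $n$, so we express convergence through couplings. For a matrix process $V$, let $T_r(V)=\inf\{t:\|V_t\|_\infty\ge r\}$. Put $V^{(n)}_t=V_{\lfloor nt\rfloor}$.

**Definition 4.1 (Uniform Local Approximation).** The SDE *approximates the network uniformly* if $V^{(n)}$ and the solution $\mathcal V$ of (2) can be coupled so that, for all $r,T>0$,

$$\sup_{t\le T\wedge T_r(V^{(n)})\wedge T_r(\mathcal V)}\|V^{(n)}_t-\mathcal V_t\|_\infty\longrightarrow0\quad\text{in probability}. \tag{5}$$

**Theorem 4.2.** *For arbitrary $m(n)$, $n_k(n)$ and inputs with $\|V_0\|_\infty\le r_0$, the SDE (2) approximates the network (1) uniformly if and only if*

$$w(U_0)^2/n\longrightarrow0 .$$

For fixed $m$ and $V_0$ the condition is automatic, and (5) implies the local Skorohod convergence in [1, Theorem 4.2].

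**Corollary 4.3 (Sharp Context Length).** *The approximation holds for every sequence of bounded inputs of length $m(n)$ if and only if $\log m=o(n)$. For inputs of rank $o(n)$, it holds with no restriction on $m$.*

### 4.3 The Depth of the Stable Regime

The next result gives the length of the window in (5). Let $\sigma_r=\min\{\ell:\|V_\ell\|_\infty\ge r\}$.

**Theorem 4.4.** *Let $r>r_0$ and $\omega=\max\{1,w(U_0)\}$, with $\omega^2=o(n)$. Then*

$$\lim_{\varepsilon\to0}\limsup_{n\to\infty}\mathbb P(\sigma_r\le\varepsilon n/\omega^2)=0 .$$

*If also $\omega\to\infty$, then for every $K>0$ and an absolute constant $C$,*

$$\limsup_{n\to\infty}\mathbb P(\sigma_r>Kn/\omega^2)\le \frac{Cr}{\gamma^2K}.$$

For example, tokens in a fixed ellipsoid with square-summable semi-axes have bounded Gaussian width. Their window lasts a number of layers proportional to $n$, however many tokens there are. If instead the pairwise distances between tokens are bounded below, Sudakov's inequality gives $w^2\asymp\log m$, and the window lasts order $n/\log m$ layers. In this second case the largest entry moves by order one within the window, and (5) tracks that motion.

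## 5 Discussion

**Context Length and Stability.** The SDE of [1] needs no correction at subexponential context lengths. The depth over which all entries stay bounded does depend on the context. Gaussian width is conserved while the effective rank falls, and this forces some token to grow.

**Scope.** As in [1], the approximation is local and concerns one unmasked head at initialization. We do not treat the ReLU block or prove a convergence rate. The necessity statement refers to (5), with the piecewise constant interpolation used in [1]. Weaker approximations, for instance of a fixed set of entries, may hold beyond the threshold.

## Appendix A. Preliminaries

We write $\mathbb E_\ell$ for expectation given the weights of the layers before $\ell$. By rotation invariance, the law of $(V_\ell)$ depends on the input only through $V_0$.

### A.1 Standard Tools

**(T1) Gaussian maxima** [10]. For $p\ge2$, Gaussian concentration gives $w_p(Z)\asymp w(Z)+\sqrt p\,|Z|$. The Poincaré inequality gives $w(Z)^2-w_1(Z)^2\le|Z|^2$. For a matrix $B$, we have $w(BZ)\le\|B\|\,w(Z)$ and $w(BZ)\le\|B\|_F|Z|$. By Sudakov's inequality, the columns of $Z$ contain a $\rho$-net of size at most $\exp(Cw(Z)^2/\rho^2)$.

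**(T2) Invariance.** If the law of $B^\top B$ is invariant under orthogonal conjugation, then $B^\top g$ is rotation invariant. Hence

$$\mathbb E\,w_p(BZ)^p=\frac{\mathbb E|B^\top g|^p}{\mathbb E|g|^p}\,w_p(Z)^p .$$

For $B=M$ the ratio is $\mathbb E|Me_1|^p$. The noncentral chi-square law gives

$$\mathbb E\,e^{s(|Me_1|^2-1)}\le e^{Cs^2/n},\qquad |s|\le n/4. \tag{6}$$

Consequently $\mathbb E|Me_1|^p\le e^{Cp^2/n}$ for $0\le p\le n/2$. Also $\mathbb E|Me_1|\ge1-C/n$, because $|Me_1|^2$ has mean one and variance $O(1/n)$.

**(T3) A maximal inequality.** Let $Y_\ell,f_\ell\ge0$ be adapted, and let $\sigma\le L$ be a stopping time. If $\mathbb E_\ell Y_{\ell+1}\le(1+c)Y_\ell+f_\ell$ for $\ell<\sigma$, optional stopping gives

$$\mathbb P\big(\max_{\ell\le\sigma}Y_\ell\ge x\big)\le x^{-1}e^{cL}\Big(Y_0+\mathbb E\sum_{\ell<\sigma}f_\ell\Big).$$

**(T4) Matrix stochastic integrals.** For a $D\times D$ Brownian matrix $B$ and predictable $D\times D$ matrices $H,H'$,

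$$\Big\|\sup_{s\le t}\Big\|\int_0^sH\,dB\,H'\Big\|\Big\|_{L^{2D}}^2\le CD\int_0^t\big\|\,\|H_s\|\,\|H'_s\|\,\big\|_{L^{2D}}^2\,ds .$$

To prove this, apply the continuous Burkholder–Davis–Gundy inequality, whose $L^p$ constant is $O(\sqrt p)$ [11], to each pair of vectors in a $1/4$-net of the sphere. There are at most $81^D$ pairs, which costs a constant factor in $L^{2D}$.

**(T5) Square roots** [12, 13]. For $H,H'\succeq0$,

$$\|H^{1/2}-H'^{1/2}\|\le\min\big\{\|H-H'\|^{1/2},\ \|H^{-1/2}\|\,\|H-H'\|\big\},\qquad \|H^{1/2}-H'^{1/2}\|_F^2\le\|H-H'\|_1 .$$

**(T6) Re-embedding.** Suppose $U$ lies in $\mathbb R^n$, $d_\omega(U^\top U,V^*)<\delta$ and $\operatorname{rank}V^*\le n/2$. Then $V^*$ has a realization in $\mathbb R^n$ within $2\delta$ of $U$.

Indeed, realize $V^*$ as a family $U^*$ within $\delta$ of $U$ in a larger space. Its projection $U'$ onto $\mathbb R^n$ is within $\delta$ of both families. The pair $(U',U^*)$ spans at most $n$ dimensions, so an isometry fixing $U'$ moves $U^*$ into $\mathbb R^n$.

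### A.2 A Factorized Form of the SDE

Let $V_0=y_0^\top y_0$ for a family $y_0$ in $\mathbb R^D$. With $\Gamma=\Gamma(S^{1/2}y)$ and independent Brownian matrices $B,B'$, consider

$$
\begin{aligned}
dS&=S^{1/2}\,d\mathcal N\,S^{1/2}+2c_0\operatorname{tr}(\Gamma^2)S\,dt,&
d\mathcal N&=c_1(dB'+dB'^\top)+c_2(\Gamma\,dB+dB^\top\Gamma),\\
dy&=\varphi(S,y)\,dt,&
\varphi^\alpha&=c_0|S^{1/2}y^\alpha|^2S^{-1/2}\mu(S^{1/2}y),
\end{aligned} \tag{7}
$$

started from $(I,y_0)$. The coefficients are locally Lipschitz on $\{S\succ0\}$.

**Lemma A.1.** *The process $\mathcal V=y^\top Sy$ is the unique in law positive semidefinite solution of (2) up to explosion. On $t\le T_r(\mathcal V)\wedge K/D$, the suprema of $\|S\|$, $\|S^{-1}\|$ and $|y|$ are $O_P(1)$, uniformly in $D$ and $m$. If $c_0=c_2=0$, the bounds on $S^{\pm1}$ need no stopping at $T_r$.*

*Proof.* Itô's formula shows that $y^\top Sy$ has drift $b$ and covariance $\Sigma$.

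Before $T_r$ we have $\|\Gamma\|_1\le r$, so $(d\mathcal N)^2/dt$ has operator norm $O(D)$. For a unit vector $x$, each of $\zeta=x^\top S^{\pm1}x$ therefore satisfies $d\zeta=\zeta(a_t\,dt+d\mathcal M)$ with $|a_t|\lesssim D$ and $d\langle\mathcal M\rangle/dt\lesssim1$. It follows that $\|\sup\zeta\|_{L^{2D}}\lesssim1$ up to time $K/D$. A net bounds $\|S^{\pm1}\|$, and $|y|^2\le r\|S^{-1}\|$. In particular, (7) survives as long as $\mathcal V$ is bounded.

For uniqueness, let $\mathcal V$ be any positive semidefinite solution, and take $D=\operatorname{rank}V_0$. Write

$$b(V)=2c_0\operatorname{tr}(\Gamma^2)V+HV+VH^\top,\qquad H^{\alpha\nu}=\frac{c_0}{m}V^{\alpha\alpha}(|v^\nu|^2-\operatorname{tr}\Gamma).$$

Solve $\dot Y=HY$ with $Y_0=I$. Up to a scalar integrating factor, $Y^{-1}\mathcal VY^{-\top}$ is a positive semidefinite local martingale. It vanishes on $\ker V_0$, because a nonnegative local martingale started at zero stays at zero. It therefore equals $y_0^\top Sy_0$ for a unique $S$.

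Put $y=y_0Y^\top$. Then $\mathcal V=y^\top Sy$ and $\dot y=\varphi(S,y)$. Since $y$ has full row rank, the characteristics of $\mathcal V$ force those of $S$ to be as in (7). The martingale problem for (7) has a unique local solution. ∎

## Appendix B. Proof of Proposition 3.1

**(a)** The martingale property is (T2) with $p=2$. For $p=2\omega^2$, the process $e^{-Cp^2\ell/n}w_p(\Phi_\ell Z)^p$ is a supermartingale. Since $pL/n\le2K$ and $w_p\asymp\omega\|\cdot\|_\omega$, the maximal inequality gives the bound.

**(b)** Put $\omega'=\omega\varepsilon^{-1/4}$. Choose an $\varepsilon^{1/4}$-net of the tokens with at most $e^{C\omega'^2}$ points. The differences between tokens and their net points form a family of $\|\cdot\|_{\omega'}$-norm $O(\varepsilon^{1/4})$. By (a) at scale $\omega'$, their images remain $O_P(\varepsilon^{1/4})$.

For a unit vector $z$, stop the martingale $|\Phi_\ell z|^2$ when it leaves $(0,2)$. By (6), for $x\le1$ and $0\le s\le n/8$,

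$$\mathbb P\Big(\max_{\ell\le L}\big||\Phi_\ell z|^2-1\big|\ge x\Big)\le2e^{-sx+Cs^2L/n}.$$

Take $s=\omega^2\varepsilon^{-3/4}$ and $x=x_0\varepsilon^{1/4}$. A union bound over normalized sums and differences of net points has total probability at most $4e^{(C-x_0)\omega'^2}$. Polarization proves the claim. If $x>1$, part (a) already suffices.

**(c)** We use exterior powers, as is classical for matrix products [14]. Expand $Me_1\wedge\dots\wedge Me_k$ according to the columns taken from $W$. The terms are orthogonal in $L^2$, so

$$
\mathbb E|Me_1\wedge\dots\wedge Me_k|^2=\sum_{j=0}^k\binom kj\lambda^{2(k-j)}\gamma^{2j}\prod_{i=k-j}^{k-1}\Big(1-\frac in\Big)\le\Big(1-\frac{\gamma^2(k-1)}{2n}\Big)^k .
$$

Here AM–GM bounds the product by $(1-\frac{k-1}{2n})^j$.

Let $s_1\ge s_2\ge\dots$ be the eigenvalues of $\Phi_L^\top\Phi_L/n$, and put $t=L/n$. Squared volumes are multiplied by independent factors at successive layers. Bounding $s_k^k$ by the $k$-th elementary symmetric polynomial gives

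$$\mathbb E s_k^k\le\frac{e^{-\gamma^2k(k-1)t/2}}{k!},\qquad \mathbb Es_k\le\frac ek\,e^{-\gamma^2(k-1)t/2},\qquad \mathbb E\sum_{k>D}s_k\le\frac{2e}{\gamma^2a}.$$

Apply (T2) to $B=(I-\Pi)\Phi_L$, conditionally on the spectrum. The case $p=2$ gives the first bound. For $p=2\omega^2$, Gaussian concentration gives

$$n^{-1/2}\big\||B^\top g|\big\|_{L^p}\lesssim\Big(\sum_{k>D}s_k\Big)^{1/2}+(p\,s_{D+1})^{1/2}.$$

Since $\mathbb E\sum_ks_k=1$, we have $p\,\mathbb Es_{D+1}\le p/D\le2K/a$. Markov's inequality gives the second bound. ∎

## Appendix C. Stability in Gaussian Width

### C.1 The Terms of the Expansion

For a fixed vector $v$,

$$G^\top v\overset d=|v|\,\kappa\,q, \tag{8}$$

where $q$ is standard Gaussian and $\kappa\sim\chi_{n_k}/\sqrt{n_k}$ is independent of $q$. The variable $\kappa$ is subgaussian uniformly in $n_k$. Thus

$$\big\|\max_\alpha|\langle v,Gz^\alpha\rangle|\big\|_{L^p}\lesssim p\,|v|\,w(Z). \tag{9}$$

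**Lemma C.1.** *Suppose $\|U\|_\omega,\|\tilde U\|_\omega\le A$, and put $\Delta^2=\operatorname{avg}_\alpha|u^\alpha-\tilde u^\alpha|^2$. Then*

$$\mathbb E\,w(WQ(U))\lesssim\frac{\omega^2}n,\qquad \mathbb E\,w(W\mathcal R(U))\lesssim\frac{\omega^3}{n^{3/2}},\qquad \mathbb E\,w\big(W(Q(U)-Q(\tilde U))\big)\lesssim\frac{\omega^2\Delta+\omega\,w(U-\tilde U)}n .$$

*Moreover, $|U|\le A$ alone implies $\mathbb E|\Psi^\alpha|\lesssim n^{-1/2}$ for each $\alpha$.*

*Proof.* A family $(c^\alpha z)_\alpha$ has Gaussian width $|z|\max_\alpha|c^\alpha|$, and $\mathbb E|Wz|\le|z|$. The family $Q(U)$ is an average of such families, so (9) gives the first bound. Replacing the five factors in each summand one at a time gives the third.

Scale the logits by $s\in[0,1]$. Since $\operatorname{avg}_\nu x_{\alpha\nu}=0$, Jensen's inequality shows that the denominator of $p_{\alpha\beta}$ is at least one. With $x_\beta=\max_\alpha|x_{\alpha\beta}|$, it follows that

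$$|\partial_s^3p_{\alpha\beta}|\lesssim e^{x_\beta}\big(x_\beta^3+\operatorname{avg}_\nu e^{x_\nu}x_\nu^3\big).$$

By (9), $x_\beta$ is subexponential at scale $\omega/\sqrt n=o(1)$. This proves the second bound. The last assertion follows in the same way from the first derivative, with $\alpha$ fixed. ∎

### C.2 A Dimension-Free Bound for Attention Noise

For a triple $Z=(Z_1,Z_2,Z_3)$ of families, write $w(Z)=\sum_iw(Z_i)$.

**Lemma C.2.** *Let $\Lambda\ge1$ and $\Lambda^2L\le Kn$, and let $\sigma\le L$ be a stopping time. Suppose an adapted triple satisfies, for $\ell<\sigma$,*

$$Z_{\ell+1,i}=M_\ell Z_{\ell,i}+n^{-1/2}W_\ell\sum_jB_{\ell,ij}G_\ell Z_{\ell,j}+\rho_{\ell,i}.$$

*Assume that $B_{\ell,ij}$ and $f_\ell\ge0$ are known before layer $\ell$, that $\sum_{ij}\|B_{\ell,ij}\|_1\le\Lambda$, and that $\mathbb E_\ell w(\rho_\ell)\le\Lambda^2w(Z_\ell)/n+f_\ell$. Then*

$$\max_{\ell\le\sigma}w(Z_\ell)=O_P\Big(w(Z_0)+\mathbb E\sum_{\ell<\sigma}f_\ell\Big).$$

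*Proof.* **A norm preserved by the linear network.** Let $\Xi_L$ be a standard Gaussian $n\times3$ matrix. Set $\Xi_\ell=M_\ell'^\top\Xi_{\ell+1}$, using independent copies $M'_\ell$ of $M$. For $\Xi$ with columns $\xi_i$, define

$$F_Z(\Xi)=\max_\alpha\Big|\sum_i\langle\xi_i,z_i^\alpha\rangle\Big|,\qquad N_\ell(Z)=\|F_Z(\Xi_\ell)\|_{L^2}.$$

Each column of $\Xi_\ell$ is rotation invariant with mean squared length $n$. The joint law is unchanged by flipping the sign of a column. Hence $w(Z)/3\le N_\ell(Z)\le w(Z)$.

The matrices $\Xi_\ell^\top\Xi_\ell/n$ and their inverses have bounded moments of each fixed order, for large $n$. To see this, note that at each step a diagonal entry or the determinant is multiplied by an independent copy of a principal minor $\vartheta$ of $MM^\top$, of order one or three. This minor has mean $1+O(1/n)$ and equals $1+O(n^{-1/2})$ in every $L^p$. It has bounded negative moments, since it dominates a constant multiple of a normalized Wishart determinant with $n-3$ degrees of freedom. Taylor expansion gives $\mathbb E\vartheta^p\le1+C_p/n$ for each real $p$, and there are at most $Kn$ steps.

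Let $Z'$ be the result of one step from a fixed $Z$, with $\rho=0$. By (T3), it suffices to prove

$$\big(\mathbb E\,N_{\ell+1}(Z')^2\big)^{1/2}\le N_\ell(Z)+C\Lambda^2w(Z)/n. \tag{10}$$

**Reduction to rank one.** The left side of (10) is convex in $(B_{ij})$. We may therefore assume that a single entry is nonzero and equals $B_{ij}=\Lambda av^\top$, with $a,v$ unit vectors.

Write $\Xi=\Xi_{\ell+1}$, $H=\Xi^\top\Xi/n$, $X=M^\top\Xi$ and $\zeta=\Xi^\top Wa\in\mathbb R^3$. Then $N_\ell(Z)=\|F_Z(X)\|_{L^2}$. By (8), the left side of (10) equals

$$\|F_Z(X+s\,q\,e_j^\top)\|_{L^2},\qquad s=\Lambda\kappa\zeta_i/\sqrt n .$$

Split $q=q_aa+q^\perp$, where $\perp$ denotes projection onto $a^\perp$.

**The component orthogonal to $a$.** Let $H_1$ and $H_2$ be the Gram matrices of $X^\perp$ and $X^\perp+sq^\perp e_j^\top$, divided by $n-1$. Expanding the second gives $\|H_2-H_1\|\lesssim\Lambda^2/n$ in $L^4$, because both $s$ and $X^{\perp\top}q^\perp/(n-1)$ carry a factor $n^{-1/2}$.

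The matrix $H_1^{-1}$ has bounded moments. Indeed, projecting $X^\perp$ off the span of $a$ and the columns of $\Xi$ leaves at least $n-4$ conditionally independent $\mathcal N(0,\gamma^2H)$ rows.

For a rotation $R$ fixing $a$, the map $(\Xi,W,q)\mapsto(R\Xi,RWR^\top,Rq)$ preserves the joint law and fixes $(a^\top X,q_a,s,H_1,H_2)$. Given these variables, the two projected matrices are therefore distributed as $OH_1^{1/2}$ and $OH_2^{1/2}$. Here $O$ is a uniform orthogonal frame in $a^\perp$ whose columns have length $\sqrt{n-1}$. Use the same $O$ for both. By (T5),

$$\|F_Z(X+sqe_j^\top)\|_{L^2}\le\|F_Z(X+sq_aae_j^\top)\|_{L^2}+C\Lambda^2w(Z)/n. \tag{11}$$

**The component along $a$.** Condition on $\Xi$ and on the restriction of $W$ to $a^\perp$. Then $X^\perp$ is fixed, $\zeta\sim\mathcal N(0,H)$, and $a^\top X=\lambda a^\top\Xi+\gamma\zeta^\top$. Write $F_Z(X)^2=\psi(\zeta)$. The function $\psi^{1/2}$ is $w(Z)$-Lipschitz.

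Adding $sq_aae_j^\top$ replaces $\zeta$ by $\zeta+\theta\zeta_ie_j$, where $\theta=\Lambda\kappa q_a/(\gamma\sqrt n)$ is symmetric and independent of $(\Xi,W)$. Put

$$h(\theta)=\mathbb E_\zeta\psi(\zeta+\theta\zeta_ie_j),\qquad \chi=\|H^{1/2}\|\,\|H^{-1/2}\|.$$

We claim that

$$|h(\theta)+h(-\theta)-2h(0)|\lesssim\theta^2\chi^2\big(\psi(0)+\|H\|w(Z)^2\big). \tag{12}$$

For $|\theta|\chi>1/2$ this follows from the Lipschitz bound. Otherwise write $\zeta+\theta\zeta_ie_j=H^{1/2}(I+\theta E)g$, with $\|E\|\le\chi$ and $g$ standard Gaussian in $\mathbb R^3$. The second $\theta$-derivative of the density of $(I+\theta E)g$ at $x$ is bounded by $C\chi^2e^{-c|x|^2}$, which proves (12).

By (T1) and the moment bounds above, $\|\psi(0)\|_{L^2}\lesssim w(Z)^2$. Averaging (12) therefore gives

$$\mathbb E\,F_Z(X+sq_aae_j^\top)^2\le N_\ell(Z)^2+C\Lambda^2w(Z)^2/n .$$

Together with (11), this proves (10). ∎

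### C.3 Linearization and Stability

In this subsection $1\le L\le Kn/\omega^2$, and $\sigma\le L$ is a stopping time.

**Lemma C.3.** *If the network satisfies $\|U_\ell\|_\omega\le A$ for $\ell<\sigma$, then*

$$\max_{\ell\le\sigma}w(U_\ell-\Phi_\ell U_0)=O_P\big(\omega\sqrt{L/n}\big).$$

*Consequently, if $\|U_0\|_\omega\le A$, the maxima of $\|U_\ell-\Phi_\ell U_0\|_\omega$ and $\|V_\ell-V_0\|_\infty$ over $\ell\le\varepsilon n/\omega^2$ tend to zero in probability as $n\to\infty$ and then $\varepsilon\to0$.*

*Proof.* Put $t=L/n$. Apply Lemma C.2 to

$$Z_1=\frac{\Phi_\ell U_0}\omega,\qquad Z_2=\frac{U_\ell-\Phi_\ell U_0}{\omega\sqrt t},\qquad Z_3=0,$$

with $\Lambda=C(1+t^{-1/2})$. By (4) and Lemma C.1, the total forcing is $O(\omega\sqrt t)=O(1)$. This gives the first claim.

For the second, stop when $\|U_\ell\|_\omega$ exceeds a large constant. By Proposition 3.1(a) and the first claim, this is unlikely to happen when $\varepsilon$ is small. Now apply Proposition 3.1(b). ∎

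For $\delta\le1$, call an adapted process a *$\delta$-solution up to $\sigma$* if, for $\ell<\sigma$, it satisfies $\|U_\ell\|_\omega\le A$ and

$$U_{\ell+1}=M_\ell U_\ell+\gamma W_\ell\Big(\frac{\Gamma_\ell G_\ell U_\ell}{\tau_0\sqrt n}+Q(U_\ell)\Big)+\rho_\ell ,$$

where $\Gamma_\ell$ is known before layer $\ell$, $\|\Gamma_\ell-\Gamma(U_\ell)\|_1\le\delta$, and $\mathbb E\sum_{\ell<\sigma}w(\rho_\ell)\le\delta$. By Lemma C.1, the network is an $O(\omega/\sqrt n)$-solution while its norm is at most $A$.

**Lemma C.4.** *Let $U,\tilde U$ be $\delta$-solutions up to $\sigma$, driven by the same weights, with $\|U_0-\tilde U_0\|_\omega\le\delta$. Then $\max_{\ell\le\sigma}\|U_\ell-\tilde U_\ell\|_\omega=O_P(\delta)$, with constants independent of $\delta$.*

*Proof.* Put $e=U-\tilde U$ and $\Delta_\ell^2=\delta^2+\operatorname{avg}_\alpha|e_\ell^\alpha|^2$. Apart from the terms $\rho,\tilde\rho$, one layer sends $e^\alpha$ to $Me^\alpha+\gamma Wh^\alpha$. Here $h^\alpha$ is conditionally independent of $W$, and (9) gives

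$$|\mathbb E_\ell h^\alpha|\lesssim\frac{|e^\alpha|+\Delta_\ell}n,\qquad \mathbb E_\ell|h^\alpha|^2\lesssim\frac{(|e^\alpha|+\Delta_\ell)^2}n .$$

Since $\mathbb E_W|Me+\gamma Wh|^2=|e|^2+2\gamma^2\langle e,h\rangle+\gamma^2|h|^2$, we obtain

$$\mathbb E_\ell\Delta_{\ell+1}\le(1+C/n)\Delta_\ell+\mathbb E_\ell[w(\rho_\ell)+w(\tilde\rho_\ell)].$$

By (T3), $\max_{\ell\le\sigma}\Delta_\ell=O_P(\delta)$. At an arbitrarily small cost in probability, we may thus also stop when $\Delta_\ell$ exceeds a large multiple of $\delta$. Before that time, $\|\Gamma_\ell-\tilde\Gamma_\ell\|_1\lesssim\delta$.

Now take

$$Z_1=\frac{\tilde U_\ell}\omega,\qquad Z_2=\frac{\Phi_\ell e_0}{\delta\omega},\qquad Z_3=\frac{e_\ell-\Phi_\ell e_0}\delta .$$

The identity

$$\delta^{-1}(\Gamma GU-\tilde\Gamma G\tilde U)=\frac\omega\delta(\Gamma-\tilde\Gamma)GZ_1+\omega\,\Gamma GZ_2+\Gamma GZ_3$$

puts this triple in the form of Lemma C.2 with $\Lambda=C\omega$. By Lemma C.1, the quadratic terms contribute forcing of mean Gaussian width $O(\omega^2(1+w(Z))/n)$ per layer. The terms $\rho,\tilde\rho$ contribute $O(1)$ in total. Hence $\max w(Z_3)=O_P(1)$. Proposition 3.1(a) bounds the remaining term $\Phi_\ell e_0$. ∎

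## Appendix D. Inputs of Rank $o(n)$

Let $D=o(n)$ and $\varrho=D/n$. Let $y_0$ be a family in $\mathbb R^D$ with $|y_0|\le A$, and let $F_0:\mathbb R^D\to\mathbb R^n$ be the inclusion. Using the network's weights, define

$$
\begin{gathered}
\hat U_\ell=F_\ell y_\ell,\qquad S_\ell=F_\ell^\top F_\ell,\qquad J_\ell=M_\ell+\frac{\gamma W_\ell\Gamma(\hat U_\ell)G_\ell}{\tau_0\sqrt n},\\
F_{\ell+1}=J_\ell F_\ell,\qquad y_{\ell+1}=y_\ell+\varphi(S_\ell,y_\ell)/n .
\end{gathered} \tag{13}
$$

We compare this chain first with the SDE and then with the network.

**Lemma D.1.** *The chain (13) and the solution $(S(t),y(t))$ of (7) can be coupled so that*

$$\sup_{t\le T_r(\mathcal V)\wedge K/D}\big(\|S_{\lfloor nt\rfloor}-S(t)\|+|y_{\lfloor nt\rfloor}-y(t)|\big)\to0$$

*in probability. For the linear network, obtained by setting $1/\tau_0=0$, the stopping at $T_r$ can be omitted.*

*Proof.* Let $\mathcal K_R=\{\|S\|,\|S^{-1}\|,|y|\le R\}$. By Lemma A.1, the diffusion stays in $\mathcal K_R$ with probability close to one when $R$ is large. It suffices to compare the processes until one leaves $\mathcal K_{2R}$.

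On these sets $S^{1/2}$, $\varphi$ and $\Gamma(S^{1/2}y)$, the last in trace norm, are bounded and Lipschitz with respect to $\|S\|+|y|$. The constants are independent of $D$ and $m$. There are $O(1/\varrho)$ layers. Call an error *negligible* if its stopped partial sums tend to zero in probability, uniformly in operator norm.

**One layer.** Write $F_\ell=O_\ell S_\ell^{1/2}$ with $O_\ell$ an isometry, and rotate coordinates so that $O_\ell$ is the inclusion. The rotated weights are again independent across layers, with their original law. Let $\bar W,\bar M$ be the first $D$ columns of $W,M$, and let $\bar G$ be the $D\times D$ corner of $G$. With $\Gamma=\Gamma(S_\ell^{1/2}y_\ell)$ and $E=\Gamma\bar G/(\tau_0\sqrt n)$,

$$S_{\ell+1}-S_\ell=S_\ell^{1/2}\Big[\bar M^\top\bar M-I+\gamma^2(E+E^\top)+\frac{2c_0\operatorname{tr}\Gamma^2}nI+R_\ell\Big]S_\ell^{1/2}.$$

The remainder $R_\ell$ is the sum of $\gamma(\bar M^\top\bar W-\gamma I)E$, its transpose, and the centered version of $\gamma^2E^\top\bar W^\top\bar WE$. It has conditional mean zero. Both $\|\bar M^\top\bar W-\gamma I\|$ and $\|E\|_F$ are $O(\sqrt\varrho)$ in every fixed $L^p$, by Gaussian matrix bounds [10] and (8). Thus $\mathbb E_\ell\|R_\ell\|_F^2\lesssim\varrho^2$, and Doob's inequality makes this error negligible.

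**The value noise.** We embed $\bar M^\top\bar M$ in a Wishart process [15]. Let $\bar W(s)$, $0\le s\le1$, be a Brownian matrix with entry variance $s/n$ that ends at $\bar W$. Put $\bar M(s)=\lambda F_0+\gamma\bar W(s)$ and $H(s)=\bar M(s)^\top\bar M(s)$. By Itô's formula and Lévy's characterization,

$$\bar M^\top\bar M-I=\frac\gamma{\sqrt n}\int_0^1\big(H^{1/2}d\mathcal B+d\mathcal B^\top H^{1/2}\big)$$

for a standard $D\times D$ Brownian matrix $\mathcal B$.

In $L^{2D}$ we have $\|H(s)-(\lambda^2+\gamma^2s)I\|\lesssim\sqrt\varrho$. By (T4) and (T5), replacing $H(s)^{1/2}$ by $\sqrt{\lambda^2+\gamma^2s}\,I$ produces a total error $O_P(\varrho^{1/4})$. Since $\gamma^2\int_0^1(\lambda^2+\gamma^2s)\,ds=c_1^2$, what remains is $c_1(\Delta B'_\ell+\Delta B_\ell'^\top)$, where the $\Delta B'_\ell$ have independent $\mathcal N(0,1/n)$ entries.

**Freezing the coefficients.** A step of the chain is $O(\sqrt\varrho)$ in $L^4$. With probability $1-O(\varrho^{1/5})$ no step exceeds $\varrho^{1/5}$, and we stop if one does. Group the layers into blocks of length $h=\lceil\varrho^{-1/10}\rceil$. The chain moves by $O(\varrho^{1/10})$ within a block.

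Freezing all coefficients at the start of each block creates a negligible error. For the value noise this follows from (T4), and for the drifts it is immediate. For the attention noise, use Doob's inequality and $\mathbb E\|P\bar GP'\|_F^2\le D\|P\|_F^2\|P'\|^2$.

**The attention noise.** Condition on the past and on the key weights of a block. The columns of $n^{-1/2}\Gamma\sum\bar G_\ell$ are then independent with law $\mathcal N(0,\frac hn\Gamma\hat H\Gamma)$, where $\hat H$ is the sample covariance of $hn_k$ standard Gaussian vectors. This matrix can be written as $(\Gamma\hat H\Gamma)^{1/2}\Delta B$. The entries of $\Delta B$ are independent $\mathcal N(0,h/n)$ variables, independent of the past, the keys and the value noise.

In an eigenbasis of $\Gamma$, with eigenvalues $\gamma_i$, (T5) gives

$$\mathbb E\|(\Gamma\hat H\Gamma)^{1/2}-\Gamma\|_F^2\le\sum_{i,j}\gamma_i\gamma_j\,\mathbb E|\hat H_{ij}-\delta_{ij}|\lesssim h^{-1/2}.$$

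Replacing the block sum by $\Gamma\Delta B$ thus creates a martingale error of total Frobenius variance $O(h^{-1/2})$. This is negligible for every $n_k\ge1$.

**Comparison.** Interpolate the block increments by independent Brownian bridges. This gives independent Brownian matrices $B,B'$ in the filtration generated by their paths and the completed blocks. Use them to drive (7). Their oscillation over a block is $O(\sqrt{h\varrho})$ in $L^4$, and there are $O(1/(h\varrho))$ blocks. The largest oscillation therefore tends to zero.

The chain, held constant on blocks, consequently satisfies the integral form of (7) up to an adapted error that tends uniformly to zero in probability. Stop when this error exceeds $\eta$. Let $Y_t$ be the distance between the two processes before stopping, and zero afterwards. By (T4),

$$\|Y_t\|_{L^{2D}}^2\lesssim\eta^2+D\int_0^t\|Y_s\|_{L^{2D}}^2\,ds .$$

Since $Dt\le K$, Grönwall's lemma gives $\|Y_t\|_{L^{2D}}\lesssim\eta$. A second use of (T4) bounds the suprema of the integral differences by $O_P(\eta)$. Let $\eta\to0$. ∎

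**Proposition D.2.** *If $\operatorname{rank}U_0\le D=o(n)$ and $|U_0|\le A$, the network and the SDE can be coupled so that*

$$\sup_{t\le T_r(\mathcal V)\wedge K/D}\|V^{(n)}_t-\mathcal V_t\|_\infty\to0\quad\text{in probability}.$$

*Proof.* Rotate so that $U_0=F_0y_0$, and take $\omega=\sqrt D$. By Lemma D.1, it suffices to show that $|U_\ell-\hat U_\ell|\to0$ uniformly while the chain is in $\mathcal K_{2R}$.

We add a corrector for the fluctuations of $Q$. Define linear maps $\mathbb R^D\otimes\mathbb R^D\to\mathbb R^n$ by

$$
\epsilon_\ell(x\otimes x')=\gamma W_\ell\mathcal T_{\hat U_\ell}[F_\ell x,F_\ell x']-\frac{c_0}n\langle F_\ell x,F_\ell x'\rangle J_\ell\,\mu(\hat U_\ell),
$$

and set $\mathcal E_0=0$, $\mathcal E_{\ell+1}=J_\ell\mathcal E_\ell+\epsilon_\ell$. We have

$$\mathbb E_\ell J_\ell^\top J_\ell=(1+O(1/n))I,\qquad \mathbb EM^\top W=\gamma I,\qquad \mathbb E\mathcal T_U[z,z']=\frac{\langle z,z'\rangle\mu(U)}{2\tau_0^2n}.$$

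Odd moments of $G$ vanish, so the leading terms of $\mathbb E_\ell J_\ell^\top\epsilon_\ell$ cancel. Its Frobenius norm is $O(\sqrt D/n^2)$. Also $\mathbb E_\ell\|\epsilon_\ell\|_F^2\lesssim\varrho^2$. Therefore

$$\mathbb E_\ell\|\mathcal E_{\ell+1}\|_F^2\le(1+C/n)\|\mathcal E_\ell\|_F^2+C\varrho^2 ,$$

and (T3) gives $\max\|\mathcal E_\ell\|_F=O_P(\sqrt\varrho)$. Stop if this norm exceeds $\delta=\varrho^{1/4}$.

Set $\tilde u^\alpha_\ell=\hat u^\alpha_\ell+\mathcal E_\ell(y^\alpha_\ell\otimes y^\alpha_\ell)$. By (T1), $w(\tilde U_\ell-\hat U_\ell)\lesssim\delta$. Substitution in (13) gives

$$\tilde u^\alpha_{\ell+1}=J_\ell\tilde u^\alpha_\ell+\gamma W_\ell Q(\hat U_\ell)^\alpha+\mathcal E_{\ell+1}\big(y^\alpha_{\ell+1}\otimes y^\alpha_{\ell+1}-y^\alpha_\ell\otimes y^\alpha_\ell\big).$$

The last term has mean Gaussian width $O(\delta/n)$. By Lemma C.1, replacing $Q(\hat U_\ell)$ by $Q(\tilde U_\ell)$ costs $O(\delta\varrho)$ per layer. Thus $\tilde U$ is an $O(\delta)$-solution.

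Stop the network when $\|U_\ell\|_\omega$ exceeds the bound on $\|\tilde U_\ell\|_\omega$ by one. Lemma C.4 gives $\max\|U_\ell-\tilde U_\ell\|_\omega=O_P(\delta)$, including at the stopping layer. With probability tending to one this last stopping does not occur first, and the claim follows. ∎

Lemma D.1 and Proposition D.2 hold along arbitrary sequences of inputs. They are therefore uniform over inputs satisfying their hypotheses, and may be applied conditionally.

## Appendix E. Proofs of the Remaining Results

### E.1 Proof of Proposition 3.2

Put $t_0=\ell_0/n$. Let $\mathsf P_n,\mathsf P_N$ be the transition kernels of the two linear networks over time $t_0$, acting on Gram matrices of rank at most $n$.

These kernels commute, by Gelfand's classical transposition argument. Each has the form $U^\top U\mapsto U^\top B^\top BU$, where the random $n\times n$ matrix $B$ can be chosen invariant in law under left and right orthogonal multiplication. By the singular value decomposition, such a law is invariant under transposition. For independent matrices of this kind, $B'B\overset d=(B'B)^\top=B^\top B'^\top\overset d=BB'$.

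Write $\pi\approx\pi'$ if two laws can be coupled with $d_\omega\to0$ in probability. We claim that

$$\pi\mathsf P_n\approx\pi\mathsf P_N\qquad\text{for }\pi=\delta_{V_0}\mathsf P_n\text{ and for }\pi=\delta_{V_0}\mathsf P_N .$$

Fix a large $a$, and put $D=\lceil a/t_0\rceil=o(n)$. By Proposition 3.1(a,c), a sample $V\sim\pi$ is within $O_P(a^{-1/2})$ of some $V^*=y^\top y$, where $y$ lies in $\mathbb R^D$ and $\|y\|_\omega=O_P(1)$. By (T6) and Proposition 3.1(a), applying either kernel to both $V$ and $V^*$ preserves this order of distance.

From $V^*$, the two kernels produce $y^\top Sy$ and $y^\top S'y$. Lemma D.1 couples both to the same diffusion, so $\|S-S'\|\to0$. By (T1) and (T5), their distance is at most $\|S-S'\|^{1/2}\|y\|_\omega\to0$. Letting $a\to\infty$ after $n\to\infty$ proves the claim. Hence

$$\delta_{V_0}\mathsf P_n\mathsf P_n\approx\delta_{V_0}\mathsf P_n\mathsf P_N=\delta_{V_0}\mathsf P_N\mathsf P_n\approx\delta_{V_0}\mathsf P_N\mathsf P_N .\qquad∎$$

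### E.2 Proof of Theorem 4.4

The first assertion follows from the second part of Lemma C.3. For the other we need only $|U_0|^2\le r$. Let $\omega=w(U_0)\to\infty$ and $L=\lfloor Kn/\omega^2\rfloor$.

The martingale property gives $\mathbb P(\max_\ell w(\Phi_\ell U_0)>A\omega)\le A^{-2}$. Apply Lemma C.3, stopping at $\sigma_r$ or when $w(U_\ell)>(A+1)\omega$. Its error is $O_P(1)=o_P(\omega)$, so the second stopping occurs with probability at most $A^{-2}+o(1)$. As $A$ is arbitrary,

$$\max_{\ell\le L\wedge\sigma_r}w(U_\ell-\Phi_\ell U_0)=o_P(\omega). \tag{14}$$

Next, $w(\Phi_LU_0)/\omega\to1$ in probability. Its second moment is one, and (T1) and (T2) bound its mean from below by $(1-C/n)^L(1-r/\omega^2)^{1/2}\to1$.

Take $D=\lfloor\omega^2/(16r)\rfloor$ in Proposition 3.1(c). On $\{\sigma_r>L\}$, inequality (3) gives $w(\Pi U_L)\le\sqrt{rD}\le\omega/4$. By (14), on this event

$$w((I-\Pi)\Phi_LU_0)\ge(3/4-o_P(1))\,\omega .$$

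Since $DL/n\to K/(16r)$, Proposition 3.1(c) and Markov's inequality finish the proof. ∎

### E.3 An A Priori Bound

**Lemma E.1.** *Let $\omega=\max\{1,w(U_0)\}$ be bounded or tend to infinity, with $\omega^2=o(n)$. For $r>r_0$, put $\sigma=\sigma_r\wedge\lceil Tn\rceil$. Then $\sigma\omega^2/n$ and $\max_{\ell\le\sigma}\|U_\ell\|_\omega$ are tight.*

*Proof.* The first quantity is tight by Theorem 4.4, or trivially when $\omega$ is bounded. For the second it suffices to bound $w(U_\ell)/\omega$ for $\ell<\sigma$. Lemma C.3 and Proposition 3.1(a) then cover the last layer. If $\omega\to\infty$, the required bound follows from Theorem 4.4, (14) and the martingale property.

That argument applies along every sequence. Hence for each $\eta>0$ there are $w_*,c,A$ with the following property. If $|U_0|^2\le r$ and $w_*\le w(U_0)\le c\sqrt n$, then $w(U_\ell)\le A\,w(U_0)$ up to $\sigma_r$, with probability at least $1-\eta$.

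Now let $\omega$ be bounded, and let $\ell_1$ be the first layer with $w(U_{\ell_1})\ge w_*$. Lemma C.3 and Proposition 3.1(a) show that $w(U_{\ell_1\wedge\sigma})$ is tight. On $\{\ell_1<\sigma\}$, restart the network at $\ell_1$ and apply the preceding property. ∎

### E.4 Proof of Theorem 4.2

**Sufficiency.** Say that two processes are *$\eta$-close at level $r$* if the supremum in (5), formed for that pair, is at most $\eta$. If $V,V'$ and $V',V''$ are close at level $r+1$, with errors below one, then the errors add for $V,V''$ at level $r$. This holds because $V'$ cannot reach $r+1$ before $V$ has reached $r$.

Fix $r>r_0$, $T$ and a small $\eta$. We construct, for large $n$, a coupling that is $C\eta$-close at level $r$ with probability at least $1-C\eta$, where $C$ is absolute. A diagonal argument then gives Definition 4.1. By passing to subsequences, we may assume that $\omega=\max\{1,w(U_0)\}$ is bounded or tends to infinity. All intermediate comparisons are made at level $r+5$.

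*Step 1: replace the SDE by a wider network.* For each fixed $n$, the input has rank at most $n$. Apply Proposition D.2 to this fixed input, with the width tending to infinity. It gives a multiple $N$ of $n$ such that the width-$N$ network is $\eta$-close to the SDE with probability at least $1-\eta$. It remains to compare widths $n$ and $N$.

*Step 2: choose the constants.* By Lemma E.1 there are $A,K$ with the following property, with probability at least $1-\eta$. Each network reaches its exit time or time $T$ by time $K/\omega^2$, and has $\|\cdot\|_\omega$-norm at most $A$ up to that point.

By Lemma C.4, choose $\delta$ so that a perturbation of size $8\delta$ changes the Gram matrices on this window by at most $\eta$, with probability at least $1-\eta$. In this application the perturbed network is stopped at norm $A+1$, which it cannot reach while the two remain close. The choice of $\delta$ does not depend on any rank.

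*Step 3: the first layers.* By Lemma C.3, choose $\varepsilon$ small and put $t_0=\lceil\varepsilon n/\omega^2\rceil/n$, so that $2t_0\le T$ and the following holds with probability at least $1-\eta$. Up to time $2t_0$, both Gram processes stay within $\eta$ of $V_0$, and each network stays within $\delta$ of its linear version in $\|\cdot\|_\omega$.

Couple the two linear outputs at time $2t_0$ by Proposition 3.2. Sample the weights of these layers conditionally on those outputs.

*Step 4: a common state of low rank.* By Proposition 3.1(c), there is $D=O(\omega^2)$, with constant depending on $\delta,\varepsilon,\eta$, such that the width-$n$ linear output is within $\delta$ of a Gram matrix $V^*$ of rank at most $D$, with probability at least $1-\eta$. Outside an event of probability $C\eta$, both attention networks are then within $4\delta$ of $V^*$ in $d_\omega$. By (T6), $V^*$ has a realization within $8\delta$ of each network in that network's own space.

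*Step 5: the remaining layers.* Start an auxiliary network from each realization, driven by the remaining weights of the corresponding original network. We have $D=o(n)$, and the remaining time is $O(1/D)$. Proposition D.2 therefore couples both auxiliary networks to one solution of (2) started from $V^*$. Given the past, each weight sequence keeps its original law under this coupling. By Step 2, each original network is $\eta$-close to its auxiliary network. Adding the errors proves sufficiency.

**Necessity.** Suppose $w(U_0)^2\ge cn$ along a subsequence. By (3), some token satisfies $|u_0^\beta|^2\ge c$. Put $z=u_0^\beta/|u_0^\beta|$ and consider the first layer.

Given $Wz$, the restriction of $W$ to $z^\perp$ is still Gaussian. Hence $W^\top Mz=\gamma z+g'/\sqrt n+o_P(1)$ in Euclidean norm, where $g'$ is standard Gaussian and independent of $Wz$. It follows that

$$(M^\top M-I)z=\lambda\gamma Wz+\frac{\gamma g'}{\sqrt n}+o_P(1)=\gamma\sqrt{1+\lambda^2}\,\frac g{\sqrt n}+o_P(1)$$

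for a standard Gaussian vector $g$. By (T1), $\max_\alpha|\langle g,u_0^\alpha\rangle|=w(U_0)+O_P(1)$. Therefore

$$\max_\alpha|\langle u_0^\alpha,(M^\top M-I)u_0^\beta\rangle|\ge\gamma c-o_P(1).$$

A maximizing index $\alpha$ depends only on $W$, whereas $\Psi$ is independent of $W$. Lemma C.1 and $\|W\|=O_P(1)$ show that $W\Psi^\alpha$ and $W\Psi^\beta$ are $o_P(1)$. Thus $\|V_1-V_0\|_\infty\ge\gamma c-o_P(1)$.

Take any coupling, and let $r=r_0+1$. If $T_r(\mathcal V)<1/n$, the error at that time is at least one, because the network still equals $V_0$. Otherwise the window in (5) contains $1/n$, and continuity of $\mathcal V$ makes the supremum at least $\|V_1-V_0\|_\infty/2$. So (5) fails. ∎

### E.5 Proof of Corollary 4.3

Both sufficient conditions follow from (3) and Theorem 4.2. Conversely, suppose $\limsup(\log m)/n>0$, and let $D=\min\{n,\lfloor\log_2m\rfloor\}$. Take as tokens all vectors in $\{\pm\sqrt{r_0/D}\}^D\subset\mathbb R^n$, with repetitions to reach length $m$. Then

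$$w(U_0)\ge\sqrt{r_0/D}\;\mathbb E\sum_{i\le D}|g_i|=\sqrt{2r_0D/\pi}.$$

Hence $w(U_0)^2/n$ does not tend to zero, and Theorem 4.2 shows that the approximation fails. ∎
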